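# Functional observers with asymptotically linear error dynamics for discrete-time nonlinear systems that settle to hyperbolic equilibria or cycles

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study observers with linear dynamics, and an output linear in the observer state, that estimate one function of the state of a smooth discrete-time system with $n$ states and $p$ measurements. The known condition for exactly linear error dynamics is extended to allow a remainder that decays at any prescribed rate $\rho$. When all trajectories converge to finitely many hyperbolic equilibria or cycles with invertible Jacobians, existence is equivalent to a finite rank condition, with or without nonlinear output injection. For an analytic system with one attracting equilibrium and multiplicatively independent eigenvalues, almost every perturbation of the measurements and of the functional rules out exact linear observers. Linear observers nevertheless reach every rate, with least order asymptotic to an explicit constant times $(\log 1/\rho)^n$. With output injection and $p<n$, order $O((\log 1/\rho)^{n-p})$ suffices for every smooth functional, provided the measurement separates the periodic points and their linearizations satisfy a rank and a density condition. This exponent is sharp when some orbit is attracting.

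## I. INTRODUCTION

A functional observer uses the measurements of a process to estimate a given function of its state. Observers with linear dynamics and a linear output are especially convenient, because their eigenvalues directly set the decay of the estimation error.

For linear systems, Luenberger [1] showed that arbitrary eigenvalues can be assigned at an order one below the observability index. Existence conditions and least orders have been studied ever since [2, 3].

For nonlinear systems, exactly linear error dynamics were characterized by Kravaris and Venkateswaran [4] in continuous time, and by Venkateswaran, Wilhite and Kravaris [5] in discrete time. The criterion is an identity between functions, to be tested one order at a time with no bound on the order. With nonlinear output injection it becomes an equation in unknown functions [4, 6]. Other designs give up the linear structure, using a nonlinear input-output equation [7] or a nonlinear output map [8, 9].

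Approximate error linearization by Taylor expansion is an older idea [10], as is the design of linear observers from finite Koopman expansions [11]. The closest work in this direction is by Mohet, Mauroy and Winkin [12]. They obtain prescribed exponential rates for a stable equilibrium, in continuous time, by moving finitely many modes of an infinite-dimensional observer under a spectral observability condition.

The present work determines when the eigenvalues of the observer govern its error up to a remainder of rate $\rho$, and how many states this takes. Apart from a preliminary criterion and a corollary for linear plants, the results assume that all trajectories converge to finitely many hyperbolic periodic orbits with invertible Jacobians.

1. **Existence (Proposition 2).** A finite rank condition is necessary and sufficient, with or without smooth output injection. A single test also decides whether any order achieves convergence at rate $\rho$. For analytic systems on a connected domain with an attracting orbit, the criterion of [5] is the limiting case $\rho\to0$.
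2. **Linear observers (Proposition 3).** Consider an analytic system with one attracting equilibrium and multiplicatively independent eigenvalues. For almost every perturbation of the measurements and of the functional, the criterion of [5] fails at every order. Observers of the same form still reach every rate, and we find their least order asymptotically, including the constant.
3. **Output injection (Proposition 4).** Let $p<n$. If the measurement separates the periodic points, conditions on the Jacobians alone give arbitrary eigenvalues for every smooth functional at order $O((\log1/\rho)^{n-p})$. The exponent is sharp when some orbit is attracting.

The separation of slow and fast modes is borrowed from Koopman theory [12, 13]. The third result uses the density condition of ensemble observability [14] and ridge approximation [15], together with the zero-estimate method of Masser, Wüstholz and Philippon [16, 17].

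Section II defines the problem, and Sections III and IV derive the existence conditions. Sections V and VI treat the order. Section VII specializes to linear plants, and Section VIII gives two case studies.

## II. FUNCTIONAL OBSERVERS WITH ASYMPTOTICALLY LINEAR ERROR DYNAMICS

Let $X\subset\mathbb R^n$ be open, and let $F:X\to X$, $H:X\to\mathbb R^p$ and $q:X\to\mathbb R$ be smooth ($C^\infty$). The system is

$$x(k+1)=F(x(k)),\qquad y(k)=H(x(k)),\qquad z(k)=q(x(k)),\tag{2.1}$$

where $y$ is measured and $z$ is to be estimated. An observer of order $\nu\ge0$ has the form

$$\hat\xi(k+1)=A\hat\xi(k)+B(y(k)),\qquad \hat z(k)=C\hat\xi(k)+D(y(k)),\tag{2.2}$$

with $\hat\xi\in\mathbb R^\nu$. We consider two classes. In a *linear observer*, $B$ and $D$ are linear. In an *observer with injection*, they are smooth.

Write $\sigma f=f\circ F$ for functions. For sequences, write $(Sw)(k)=w(k+1)$ and

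$$\operatorname{rate}(w)=\limsup_{k\to\infty}|w(k)|^{1/k}.$$

Throughout, $\alpha(\lambda)=\lambda^\nu+\alpha_1\lambda^{\nu-1}+\dots+\alpha_\nu$ is a real polynomial and $\alpha_0=1$.

**Definition 1.** Let $0<\rho<1$. The polynomial $\alpha$ is *assignable up to rate $\rho$* if there are an observer with $\det(\lambda I-A)=\alpha(\lambda)$ and a map $T:X\to\mathbb R^\nu$ such that, for all initial conditions,

$$\hat z(k)-z(k)=CA^k\big(\hat\xi(0)-T(x(0))\big)+v(k),\qquad \operatorname{rate}(v)\le\rho.\tag{2.3}$$

The observer is *exact* if $v\equiv0$.

An observer *converges at rate $\rho$* if $\operatorname{rate}(\hat z-z)\le\rho$ for all initial conditions. The least orders of such observers in the two classes are denoted by $\nu_{\rm lin}(\rho)$ and $\nu_{\rm inj}(\rho)$, with value $\infty$ if none exists.

These rates are asymptotic and refer to individual trajectories. No bound on transients is asserted.

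The main theorem of [5] states that an exact linear observer with characteristic polynomial $\alpha$ exists if and only if

$$\alpha(\sigma)q\in\operatorname{span}_{\mathbb R}\{\sigma^iH_j:\ 0\le i\le\nu,\ 1\le j\le p\}.\tag{2.4}$$

Its proof extends to Definition 1. Let $I_\rho$ be the space of smooth functions $f$ for which the sequence $f(x(k))$ has rate at most $\rho$ on every trajectory.

**Proposition 1.** *In either class of observers:*

*(a) The polynomial $\alpha$ is assignable up to rate $\rho$ if and only if there are $\beta_0,\dots,\beta_\nu:\mathbb R^p\to\mathbb R$, linear or smooth according to the class, such that*

$$R:=\alpha(\sigma)q-\sum_{i=0}^\nu\sigma^i(\beta_i\circ H)\in I_\rho.\tag{2.5}$$

*An exact observer exists if and only if one can achieve $R=0$.*

*(b) An observer of order at most $\nu$ converging at rate $\rho$ exists if and only if (2.5) holds for some $\alpha$ of degree $\nu$ with all roots in $|\lambda|\le\rho$.*

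**Proof.** We first record two facts about the equation $(S-a)w=g$, where $a\in\mathbb C$ and $\operatorname{rate}(g)\le\rho$. If $|a|\le\rho$, every solution has rate at most $\rho$. If $|a|>\rho$, the solution $w(k)=-\sum_{i\ge0}a^{-i-1}g(k+i)$ has rate at most $\rho$.

*Necessity in (a).* For any monic $\alpha$ of degree $\nu$ with $C\alpha(A)=0$, iteration of (2.2) gives

$$\alpha(S)\hat z(k)=\sum_{i=0}^\nu\beta_i(y(k+i)),\tag{2.6}$$

where

$$\beta_i=\alpha_{\nu-i}D+\sum_{l=i+1}^{\nu}\alpha_{\nu-l}CA^{l-1-i}B.$$

Hence $R(x(k))=-\alpha(S)(\hat z-z)(k)$. By the Cayley–Hamilton theorem this applies to the characteristic polynomial. Then (2.3) gives $R(x(k))=-\alpha(S)v(k)$.

*Sufficiency in (a).* We use the realization of [5]. Let $A$ have ones on the subdiagonal, last column $(-\alpha_\nu,\dots,-\alpha_1)^{\mathsf T}$, and zeros elsewhere. Put

$$C=[0\ \cdots\ 0\ 1],\qquad D=\beta_\nu,\qquad B_l=\beta_{l-1}-\alpha_{\nu-l+1}\beta_\nu.\tag{2.7}$$

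With $\hat\xi_0=0$, the state equations read

$$S\hat\xi_l=\hat\xi_{l-1}-\alpha_{\nu-l+1}\hat z+\beta_{l-1}(y),\qquad l=1,\dots,\nu.$$

Applying $S^{l-1}$ and summing over $l$ gives (2.6).

The error therefore solves $\alpha(S)w=-R(x(\cdot))$. Factoring $\alpha$, using the two facts above and taking real parts, we obtain a solution $v$ of rate at most $\rho$. We take $v=0$ if $R=0$. Since $(C,A)$ is observable, every homogeneous solution has the form $CA^ke$. Let $-T(x(0))$ be the vector $e$ obtained for $\hat\xi(0)=0$. Superposition gives (2.3).

*Part (b).* Sufficiency follows from (a). Conversely, convergence for all $\hat\xi(0)$ implies $\operatorname{rate}(CA^k)\le\rho$. Let $\omega$ be the monic polynomial of least degree with $C\omega(A)=0$. If $\omega=(\lambda-a)\omega_1$, then $C\omega_1(A)\ne0$ and $C\omega_1(A)A^k=a^kC\omega_1(A)$. Hence $|a|\le\rho$. Now apply (2.6) with $\alpha=\lambda^{\nu-\deg\omega}\omega$. ∎

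## III. SLOW COORDINATES OF A FUNCTION

To make (2.5) checkable, we need a finite description of $I_\rho$.

**Assumption 1.** For some integer $\pi\ge1$, the map $F^\pi$ has a finite set $P$ of fixed points in $X$, and $F^{\pi k}(x)$ converges to a point of $P$ for every $x\in X$. Each matrix $J_a=D(F^\pi)(a)$, $a\in P$, is invertible and has no eigenvalue on the unit circle.

Multiple steady states, saddles and cycles are allowed. We call $a$ *attracting* if all eigenvalues of $J_a$ lie inside the unit circle.

Let $s=|P|$. Let $\lambda_a$ be the list of eigenvalues of $J_a$ inside the unit circle, with multiplicity. Fix $r\in(0,1)$ such that all these eigenvalues have modulus at most $r^\pi$. Put

$$M=M(\rho)=\lfloor\log\rho/\log r\rfloor,\qquad\text{so that }r^{M+1}<\rho.\tag{3.1}$$

By the stable manifold theorem [18], each $a\in P$ has a smooth local stable manifold $W_a$, tangent to the stable subspace of $J_a$. The map $F$ sends the germ of $W_a$ to that of $W_{F(a)}$, and every trajectory eventually stays on these manifolds. Moreover, for each $r_1>r$,

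$$|F^k(x)-F^k(a)|\le c\,r_1^k|x-a|\qquad(x\in W_a\text{ near }a).\tag{3.2}$$

The *jet* of $f$ is the family of Taylor polynomials of degree $M$ of $f|_{W_a}$ at the points $a\in P$. The operator $\sigma$ induces a linear map $K$ on the finite-dimensional space of jets. Its power $K^\pi$ is block triangular with respect to degree, with eigenvalues $\lambda_a^m$, $|m|\le M$, in multi-index notation.

Split the jet space into the *slow* and *fast* invariant subspaces of $K$, belonging to the eigenvalues of modulus $>\rho$ and $\le\rho$. By (3.1), the slow subspace has dimension

$$N=N(\rho)=\sum_{a\in P}\#\{m:\ |\lambda_a^m|>\rho^\pi\}.\tag{3.3}$$

Let $[f]\in\mathbb R^{1\times N}$ be the slow component of the jet of $f$, written in a fixed basis. Then

$$[\sigma f]=[f]\,\Phi,$$

where $\Phi$ is an $N\times N$ matrix whose eigenvalues all have modulus greater than $\rho$. As $\rho$ varies, only countably many such splittings occur.

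We will also use Hermite interpolation: polynomials of degree less than $s(M+1)$ realize arbitrary Taylor polynomials of degree $M$ at up to $s$ distinct points. To treat one point, take the $(M+1)$-st powers of affine functions that vanish at the other points but not at this one, and multiply their product by a suitable polynomial of degree $M$. In particular, $f\mapsto[f]$ maps the polynomials onto $\mathbb R^{1\times N}$.

**Lemma 1.** *Under Assumption 1, a smooth function $f$ belongs to $I_\rho$ if and only if $[f]=0$.*

**Proof.** The argument is of the kind used to construct Koopman eigenfunctions [13]. Let $\kappa$ and $\chi$ be the characteristic polynomials of $K$ on the fast and slow subspaces. Then $[f]=0$ exactly when $\kappa(\sigma)f$ has zero jet.

If $h$ has zero jet, then (3.1) and (3.2) give $\rho_0<\rho$ such that

$$|h(F^k(x))|\le c\,\rho_0^k|x-a|^{M+1}\qquad(x\in W_a\text{ near }a).\tag{3.4}$$

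In particular, $h\in I_\rho$.

*Sufficiency.* If $[f]=0$, then $\kappa(\sigma)f\in I_\rho$. All roots of $\kappa$ have modulus at most $\rho$, so the first fact in the proof of Proposition 1 gives $f\in I_\rho$.

*Necessity.* Let $f\in I_\rho$ and put $g=\kappa(\sigma)f\in I_\rho$. The function $h=\chi(\sigma)g$ has zero jet by the Cayley–Hamilton theorem. The series $1/\chi(\lambda)=\sum_kc_k\lambda^k$ has radius of convergence greater than $\rho$. Thus $\sum_kc_kS^k$ converges absolutely on sequences of rate at most $\rho$, and it inverts $\chi(S)$ there. By (3.4),

$$g(x)=\sum_{k\ge0}c_k\,h(F^k(x))=O(|x-a|^{M+1})\quad\text{on }W_a.$$

So $g$ has zero jet, and $[f]=0$. ∎

## IV. NECESSARY AND SUFFICIENT CONDITIONS FOR EIGENVALUE ASSIGNMENT

For linear observers, let $\Gamma$ be the matrix with rows $[H_1],\dots,[H_p]$. For observers with injection, let its rows be $[H_1^{m_1}\cdots H_p^{m_p}]$ for all $|m|<s(M+1)$. Let $\mathcal O_\nu$ be the span of the rows of $\Gamma,\Gamma\Phi,\dots,\Gamma\Phi^\nu$. Let $\nu_o\le N$ be the least positive integer with $\mathcal O_{\nu_o-1}=\mathcal O_{N-1}$.

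**Proposition 2.** *Let Assumption 1 hold and let $0<\rho<1$. In either class of observers:*

*(a) A polynomial $\alpha$ of degree $\nu$ is assignable up to rate $\rho$ if and only if*

$$[q]\,\alpha(\Phi)\in\mathcal O_\nu.\tag{4.1}$$

*(b) An observer of some order converging at rate $\rho$ exists if and only if $[q]\in\mathcal O_{N-1}$. In that case every $\alpha$ of degree at least $\nu_o-1$ is assignable up to rate $\rho$.*

*The injection can always be chosen polynomial.*

**Proof.** (a) By Lemma 1, condition (2.5) is equivalent to

$$[q]\,\alpha(\Phi)=\sum_{i=0}^\nu[\beta_i\circ H]\,\Phi^i.\tag{4.2}$$

For linear $\beta_i$, this is (4.1). For smooth $\beta_i$, the row $[\beta_i\circ H]$ depends only on the Taylor polynomials of degree $M$ of $\beta_i$ at the points of $H(P)$. Hermite interpolation replaces $\beta_i$ by a polynomial of degree less than $s(M+1)$, which again gives (4.1).

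(b) *Necessity.* By Proposition 1(b), condition (4.1) holds for some $\alpha$ with roots in $|\lambda|\le\rho$. Then $\alpha(\Phi)$ is invertible, and its inverse is a polynomial in $\Phi$. The space $\mathcal O_{N-1}$ is $\Phi$-invariant and contains every $\mathcal O_\nu$. Hence it contains $[q]$.

*Sufficiency.* If $[q]\in\mathcal O_{N-1}$, invariance gives (4.1) for every $\alpha$ of degree at least $\nu_o-1$. The choice $\alpha=\lambda^\nu$ yields convergence at rate $\rho$. ∎

The proof is constructive: solve the linear equations (4.2) and substitute in (2.7). The criterion of [5] is recovered at sufficiently small $\rho$.

**Corollary 1.** *Suppose in addition that $X$ is connected, that $F,H,q$ are real analytic, and that some $a\in P$ is attracting. For each $\nu$ there is $\rho_\nu>0$ such that, for linear observers of order $\nu$ and $\rho\le\rho_\nu$, condition (4.1) is equivalent to (2.4).*

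**Proof.** Let $f$ be analytic and belong to every $I_\rho$. Fix a degree $j$. The eigenvalues of $\sigma$ on jets of degree $j$ are nonzero. For small $\rho$, therefore, none of them is a root of $\kappa$, and $M\ge j$. Since $\kappa(\sigma)f$ has zero jet, the jet of $f$ of degree $j$ vanishes. At an attracting point $W_a$ is a neighborhood of $a$, so $f=0$.

The residuals $R$ of order $\nu$ lie in the finite-dimensional span of the functions $\sigma^iq$ and $\sigma^iH_j$, $i\le\nu$. The intersections of this span with the spaces $I_\rho$ are nested and have only $0$ in common. They therefore equal $\{0\}$ for small $\rho$. ∎

**Remark 4.1.** Some restriction on the dynamics is needed to gain anything over (2.4). Functions in $I_\rho$ vanish on all limit sets, so $I_\rho=\{0\}$ when the union of these sets is dense in $X$.

## V. THE LEAST ORDER OF LINEAR FUNCTIONAL OBSERVERS

Fix any $\eta>0$. A *random perturbation* of a function $f$ is

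$$f(x)+\sum_{m\in\mathbb N^n}\zeta_m\frac{x^m}{m!},\tag{5.1}$$

where $\mathbb N$ includes $0$ and the $\zeta_m$ are independent and uniform on $[-\eta,\eta]$. The added term is entire.

The slow coordinates of (5.1) have a probability density. Indeed, finitely many monomials have slow coordinates spanning $\mathbb R^{1\times N}$, and we may condition on the remaining coefficients.

Nonzero numbers $\lambda_1,\dots,\lambda_n$ are *multiplicatively independent* if the products $\lambda^m$, $m\in\mathbb N^n$, are distinct.

**Proposition 3.** *Let Assumption 1 hold with $\pi=1$ and $P=\{0\}$. Suppose that the eigenvalues $\lambda_1,\dots,\lambda_n$ of $DF(0)$ lie inside the unit circle and are multiplicatively independent, and that $F$ and $q$ are real analytic near $0$. Replace $H_1,\dots,H_p,q$ by independent random perturbations. Then, almost surely:*

*(a) Condition (2.4) fails for every $\nu$ and every $\alpha$.*

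*(b) For every $\rho\in(0,1)$, every $\alpha$ of degree $\nu\ge N(\rho)/p-1$ is assignable up to rate $\rho$ by a linear observer.*

*(c) As $\rho\to0$,*

$$\nu_{\rm lin}(\rho)\sim\frac{(\log1/\rho)^n}{p\;n!\,\prod_{j=1}^n\log(1/|\lambda_j|)}.\tag{5.2}$$

**Proof of (a) and (b).** The matrix $\Phi$ has distinct eigenvalues, so it has a cyclic row vector $u$. For rows $u_1,\dots,u_{p'}$, consider the family $u_j\Phi^i$, $0\le i\le\nu$. The choice $u_j=u\Phi^{(j-1)(\nu+1)}$ gives it rank $\min\{N,p'(\nu+1)\}$. It therefore has this rank outside a proper algebraic set of rows.

Almost surely, this holds for all $\rho$ and $\nu$, both for the rows $[H_1],\dots,[H_p]$ and for these rows together with $[q]$. The first case gives (b), by Proposition 2. In the second case, take $N\ge(p+1)(\nu+1)$. Then the functions $\sigma^iq$ and $\sigma^iH_j$, $i\le\nu$, are linearly independent, which gives (a).

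**Proof of (c).** By (3.3), $N(\rho)$ counts the lattice points of a simplex, so $N(\rho)/p$ is asymptotic to the right side of (5.2). Part (b) gives the upper bound.

For the lower bound, we must show that the $\nu$ free eigenvalues of the observer save only a negligible fraction of the order. We condition on $H$.

*Step 1: coordinates.* Poincaré's theorem [19] states that a holomorphic germ whose eigenvalues satisfy $0<|\lambda_j|<1$ and $\lambda_j\ne\lambda^m$ for $|m|\ge2$ is holomorphically linearizable. Thus there are local holomorphic coordinates $\theta_1,\dots,\theta_n$ with $\sigma\theta_j=\lambda_j\theta_j$. Write the Taylor series of $f$ as $\sum_m f_m\theta^m$. By Lemma 1, $f\in I_\rho$ if and only if $f_m=0$ whenever $|\lambda^m|>\rho$.

Fix $\varepsilon\in(0,1)$. For a large integer $t$, put

$$\tau=e^{-(1-\varepsilon)t},\qquad h=\lceil\sqrt t\,\rceil,\qquad \delta=e^{-\varepsilon th/2},\qquad N_t=N(\tau).$$

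Let $\mathbf q\in\mathbb C^{N_t}$ be the vector of the coefficients $q_m$ with $|\lambda^m|>\tau$. We regard $\mathbb C^{N_t}$ as a real Euclidean space. Below, $c$ denotes constants independent of $t$.

We have $M(\tau)=O(t)$. The perturbed function $q$ is holomorphic on a fixed complex neighborhood of $0$, with a bound independent of the $\zeta_m$. Cauchy's estimates therefore give $|\mathbf q|\le e^{ct}$.

*Step 2: distance to a fixed subspace.* We claim that, for every real subspace $Y\subset\mathbb C^{N_t}$ of dimension at most $N_t-2h$ and every $\Delta>0$,

$$\Pr\{\operatorname{dist}(\mathbf q,Y)\le\Delta\}\le\big(\Delta\,e^{ct\log t}\big)^{2h}.\tag{5.3}$$

Let $b\in\mathbb R^d$, with $d=O(t^n)$, list the Taylor coefficients of $q$ in $x$ up to degree $M(\tau)$. They are independent, with densities at most $M(\tau)!/(2\eta)\le e^{ct\log t}$. We have $\mathbf q=Eb$ for a real-linear map $E$ of rank $N_t$.

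On its range, $E$ has a right inverse of norm at most $e^{ct}$, which sends $(f_m)$ to the Taylor coefficients of $\sum_{|\lambda^m|>\tau}f_m\theta^m$. These coefficients are real, because they form the slow component of a real jet. The norm bound follows from Cauchy's estimates.

Choose $2h$ orthonormal vectors in the range of $E$ that are orthogonal to $Y$, and let $Q$ take the coordinates along them. Then $QE:\mathbb R^d\to\mathbb R^{2h}$ has a right inverse of norm at most $e^{ct}$, so its $2h$ singular values are at least $e^{-ct}$. By the Cauchy–Binet formula, one of its maximal minors has modulus at least $(e^{-ct}d^{-1/2})^{2h}$.

Conditioning on the entries of $b$ outside this minor shows that $Q\mathbf q$ has density at most $(e^{ct\log t})^{2h}$. Since $|Q\mathbf q|\le\operatorname{dist}(\mathbf q,Y)$, estimate (5.3) follows.

*Step 3: discretizing the eigenvalues.* Let $\nu=\nu_t$ be the largest integer with $p(\nu+1)\le N_t-2h$. Suppose that $\nu_{\rm lin}(e^{-t})\le\nu$. By Proposition 1(b), condition (2.5) holds with $\rho=e^{-t}$ for some $\alpha$ of degree $\nu$ with roots in $|\lambda|\le e^{-t}$.

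Take the $m$-th coefficient of (2.5) for each $m$ with $|\lambda^m|>\tau$, and divide it by $(\lambda^m)^\nu$. This gives $G\mathbf q\in Y_0$. Here $Y_0$ is the real span of the $p(\nu+1)$ vectors $\big((\lambda^m)^{i-\nu}(H_j)_m\big)_m$, which does not depend on $q$ or $\alpha$. The matrix $G$ is diagonal, with entries

$$G_m=1+\sum_{i=1}^\nu\gamma_i\,(\tau/\lambda^m)^i,\qquad \gamma_i=\alpha_i\tau^{-i}.$$

Since $|\alpha_i|\le(\nu e^{-t})^i$ and $\nu=O(t^n)$, for large $t$ we have

$$|\gamma_i|\le e^{-\varepsilon ti/2}\le4^{-i}.$$

Discard the terms with $i>h$, and round each remaining $\gamma_i$ toward zero to a multiple of $\delta$. The resulting matrix $\tilde G$ belongs to a fixed family of at most $(3/\delta)^h$ matrices. It satisfies

$$\|\tilde G-I\|\le1/3,\qquad\|\tilde G-G\|\le(h+1)\delta.$$

Hence

$$\operatorname{dist}(\mathbf q,\tilde G^{-1}Y_0)\le\tfrac32(h+1)\delta\,|\mathbf q|\le\delta e^{ct}.$$

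*Step 4: conclusion.* By (5.3), the probability that this last inequality holds for some member of the family is at most

$$(3/\delta)^h\big(\delta e^{ct\log t}\big)^{2h}=\big(3\delta e^{2ct\log t}\big)^h.$$

This is summable in $t$, because $\delta\le e^{-\varepsilon t^{3/2}/2}$. By the Borel–Cantelli lemma, almost surely $\nu_{\rm lin}(e^{-t})>\nu_t$ for all large $t$.

Since $h=o(N_t)$, we have $\nu_t\sim(1-\varepsilon)^nN(e^{-t})/p$. Monotonicity of $\nu_{\rm lin}$ extends the bound to $e^{-t-1}<\rho\le e^{-t}$. Letting $\varepsilon\to0$ along a sequence proves (5.2). ∎

## VI. LOWER ORDER FUNCTIONAL OBSERVERS THROUGH OUTPUT INJECTION

Proposition 3 depends on the higher Taylor coefficients of $H$. With output injection, conditions on the linearization suffice, and the exponent of the order drops by $p$.

For an invertible $n\times n$ matrix $J$ and a $p\times n$ matrix $L$, consider the following condition from [14, 15].

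**Condition (E).** No nonzero polynomial on $\mathbb R^{1\times n}$ vanishes on the row spaces of all the matrices $LJ^i$, $i\ge0$.

**Remark 6.1.** Condition (E) holds if $(L,J)$ is observable and the eigenvalues of $J$ are multiplicatively independent. Indeed, some $w$ in the row space of $L$ then has all its eigencoordinates nonzero. In these coordinates a polynomial $\Psi$ satisfies $\Psi(wJ^i)=\sum_m\Psi_mw^m(\lambda^m)^i$. By Vandermonde's determinant, this vanishes for all $i$ only if $\Psi=0$.

The next lemma bounds the number of powers of $J$ that are needed. For freely chosen matrices in place of $LJ^i$, the exponent $n-p$ is known from ridge approximation [20]. Here the matrices are dictated by the plant.

**Lemma 2.** *Let $J$ be invertible, let $\operatorname{rank}L=p<n$, and assume (E). Every real homogeneous polynomial of degree $j\ge1$ on $\mathbb R^n$ can be written as*

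$$\sum_{0\le i\le(n-p)j^{\,n-p}}b_i(LJ^ix),$$

*where the $b_i$ are real homogeneous polynomials of degree $j$ on $\mathbb R^p$.*

**Proof.** Put $e=n-p$ and $\Lambda=j^e$, and let $U$ be the complex row space of $L$. If the claim fails, some nonzero linear functional $\ell$ annihilates all such sums. Then $\Psi(w)=\ell\big((wx)^j\big)$ is a nonzero homogeneous polynomial of degree $j$ in $w$. It vanishes on $UJ^i$ for $0\le i\le e\Lambda$.

We use the descending-chain argument of [16, 17]. For $t=0,\dots,e$, define

$$Z_t=\{w\in\mathbb C^{1\times n}:\ \Psi(wJ^i)=0\text{ for }0\le i\le t\Lambda\}.$$

This set contains $UJ^i$ for $0\le i\le(e-t)\Lambda$. Let $d_t$ be the largest dimension of an irreducible component of $Z_t$ that contains one of these subspaces. Then

$$n-1\ge d_0\ge d_1\ge\dots\ge d_e\ge p.$$

These $e+1$ integers take at most $e$ values, so $d_t=d_{t+1}=d$ for some $t$.

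Choose a component $V$ of $Z_{t+1}$ of dimension $d$ that contains $UJ^{i_0}$, where $0\le i_0\le(e-t-1)\Lambda$. For $0\le i\le\Lambda$, the variety $VJ^i$ lies in $Z_t$, contains $UJ^{i_0+i}$, and has dimension $d_t$. By the definition of $d_t$, it is a component of $Z_t$.

The set $Z_t$ has at most $j^{\,n-d}\le\Lambda$ components of dimension $d$. To see this, take $n-d$ generic linear combinations of its defining equations. Outside $Z_t$, their common zero set has dimension at most $d$. Each $d$-dimensional component of $Z_t$ is therefore a component of this zero set. Bézout's inequality [21, Example 12.3.1] bounds the number of components of an intersection of hypersurfaces by the product of their degrees.

Consequently two of the $\Lambda+1$ varieties $VJ^i$ coincide, and $VJ^l=V$ for some $l\ge1$. All the subspaces $UJ^i$ then lie in the proper algebraic set $V\cup VJ\cup\dots\cup VJ^{l-1}$. A nonzero polynomial vanishes on this set, and its real or imaginary part contradicts (E). ∎

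**Proposition 4.** *Let Assumption 1 hold, let $p<n$, and let $M$ be given by (3.1).*

*(a) Suppose that $H$ is injective on $P$. Suppose also that, for every $a\in P$, the matrix $L=DH(a)$ has rank $p$ and satisfies (E) with $J=J_a$. Then, for every smooth $q$ and every $\rho\in(0,1)$, every $\alpha$ of degree*

$$\nu\ge\pi(n-p)M^{\,n-p}$$

*is assignable up to rate $\rho$ with polynomial injection.*

*(b) Fix any smooth $H$, and replace $q$ by a random perturbation. Almost surely, for every $\rho\in(0,1)$,*

$$\nu_{\rm inj}(\rho)+1>\frac{N(\rho)}{1+s\binom{M+p}{p}}.$$

*In particular, if the hypotheses of (a) hold and some point of $P$ is attracting, there are constants $c_1,c_2>0$ such that, almost surely, for all small $\rho$,*

$$c_1(\log1/\rho)^{n-p}\le\nu_{\rm inj}(\rho)\le c_2(\log1/\rho)^{n-p}.$$

**Proof.** (a) Fix $a\in P$. For every $i\ge0$,

$$H(F^{\pi i}(x))-H(a)=DH(a)J_a^i(x-a)+O(|x-a|^2).$$

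We cancel the Taylor expansion of $\alpha(\sigma)q$ at $a$ one degree at a time. The constant term is absorbed in $\beta_0$.

Suppose the current residual has no terms of degree below $j$, where $1\le j\le M$. By Lemma 2, its part of degree $j$ equals $\sum_ib_i\big(DH(a)J_a^i(x-a)\big)$, where all indices satisfy $\pi i\le\nu$. Subtract

$$\sum_ib_i\big(H(F^{\pi i}(x))-H(a)\big).$$

This removes the part of degree $j$ and creates no terms of lower degree.

After degree $M$, the procedure has prescribed a Taylor polynomial for each $\beta_{\pi i}$ at $H(a)$. The points $H(a)$ are distinct, so Hermite interpolation meets the prescriptions for all $a$ at once. Set the remaining $\beta$'s to zero. Then $R$ has zero jet, and Lemma 1 and Proposition 1 apply.

(b) Suppose $\nu_{\rm inj}(\rho)\le\nu$. By Proposition 1(b) and (4.2),

$$[q]=\Big(\sum_{i=0}^\nu[\beta_i\circ H]\Phi^i\Big)\alpha(\Phi)^{-1}.$$

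On the open set where $\alpha(\Phi)$ is invertible, the right side is a smooth function of the $\nu$ coefficients of $\alpha$ and of at most $(\nu+1)s\binom{M+p}{p}$ Taylor coefficients of the $\beta_i$. If there are fewer than $N$ parameters in all, its image is a null set.

The row $[q]$ has a density, so it almost surely avoids all of these countably many null sets. This proves the inequality.

Finally, $M$ is asymptotically proportional to $\log1/\rho$. An attracting point makes $N(\rho)$ at least a constant times $(\log1/\rho)^n$, by (3.3). The last statement follows. ∎

## VII. POLYNOMIAL FUNCTIONALS OF LINEAR SYSTEMS

For linear plants, Lemma 2 gives exact observers, and Assumption 1 is not needed.

**Corollary 2.** *Consider $x(k+1)=Jx(k)$, $y(k)=Lx(k)$ on $\mathbb R^n$, with $J$ invertible and $\operatorname{rank}L=p<n$.*

*(a) If (E) holds, every polynomial $q$ of degree at most $j$ has an exact observer with polynomial injection, for every $\alpha$ of degree at least $(n-p)j^{\,n-p}$.*

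*(b) If (E) fails, some polynomial $q$ has no exact observer with smooth injection and nilpotent $A$, of any order.*

**Proof.** (a) Apply Lemma 2 to each nonconstant homogeneous part of $\alpha(\sigma)q$, and put the constant in $\beta_0$. This gives $R=0$.

(b) If (E) fails, it fails for a homogeneous polynomial, say of degree $j$. By the correspondence between $\ell$ and $\Psi$ in Lemma 2, the forms $b(LJ^ix)$ of degree $j$, $i\ge0$, span a proper subspace $Y$ of the forms of degree $j$. This subspace is invariant under the invertible operator $\sigma$.

Take a form $q\notin Y$ of degree $j$. Then $\sigma^\nu q\notin Y$ for every $\nu$. On the other hand, the Taylor part of degree $j$ of $\sum_i\beta_i(LJ^ix)$ always lies in $Y$. Hence $R\ne0$. ∎

For $j=1$, the bound in (a) is the classical reduced order $n-p$.

## VIII. CASE STUDIES

**A. The stirred tank reactor of [5].** The state consists of two concentrations $C_A,C_B$ and two measured temperatures, and $z=C_A+C_B$. The first-order observer of [5] has the eigenvalue $\mu=1-\delta_t/t_r$, where $\delta_t$ is the sampling period and $t_r$ is the residence time.

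Let $X$ be the basin of an attracting steady state $a$ with invertible Jacobian. Let $R_A$ and $R_B$ be the derivatives of the reaction rate with respect to the two concentrations at $a$, and suppose $R_A\ne R_B$. The direction $u=(R_B,-R_A,0,0)^{\mathsf T}$ leaves the reaction rate unchanged to first order. Hence

$$DF(a)u=\mu u,\qquad DH(a)u=0,\qquad Dq(a)u\ne0.$$

For $\rho<|\mu|$, Lemma 1 shows that the functional $f\mapsto Df(a)u$ vanishes on $I_\rho$. Applying it to (2.5) gives $\alpha(\mu)=0$. Under these hypotheses, no observer (2.2) of any order converges at a rate below $|\mu|$, even with smooth injection. The design of [5] thus has the best possible rate.

**B. A system with no exact observer.** On $X=\{x_2>-1\}$, consider

$$F(x)=(x_1/2,\ x_2/3),\qquad y=x_1+x_2,\qquad z=\frac{x_1}{1+x_2}.$$

The Taylor series of $q$ contains every monomial $x_1x_2^j$, with eigenvalue $\mu_j=1/(2\cdot3^j)$. The monomial $x_1x_2$ does not occur in $H$, so no linear observer converges at a rate below $1/6$.

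Now allow injection, at order $\nu$. The part of degree $j+1$ of the sum in (2.5) is $b(\sigma)(x_1+x_2)^{j+1}$, for a polynomial $b$ of degree at most $\nu$. For the part of degree $j+1$ of $R$ to vanish, $b$ must vanish at the eigenvalues of the $j+1$ monomials other than $x_1x_2^j$. For $j\ge\nu$ this forces $b=0$, and hence $\alpha(\mu_j)=0$.

No exact observer exists, since $\alpha$ would have infinitely many roots. Taking $j=\nu$ also rules out convergence at any rate $\rho<3^{-(\nu+1)}$. Together with Remark 6.1 and Proposition 4(a), this gives

$$\log_3(1/\rho)-1\le\nu_{\rm inj}(\rho)\le\log_2(1/\rho).$$

For an explicit design, choose any eigenvalue $\gamma\in(-1,1)$ and put

$$\beta_1(y)=3(1-2\gamma)y+(1-6\gamma)y^2,\qquad \beta_0(y)=-(1-2\gamma)y-\tfrac14(1-6\gamma)y^2.$$

The residual contains only $x_2^2$ and the monomials $x_1x_2^j$ with $j\ge2$. The first-order observer

$$\hat\xi(k+1)=\gamma\hat\xi(k)+\beta_0(y(k))+\gamma\beta_1(y(k)),\qquad\hat z(k)=\hat\xi(k)+\beta_1(y(k))$$

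therefore has an error equal to a multiple of $\gamma^k$ plus a remainder of rate at most $1/9$.

## IX. CONCLUSIONS

For systems that settle to finitely many hyperbolic periodic orbits with invertible Jacobians, eigenvalue assignment up to any prescribed rate is decided by a finite rank condition. Under the hypotheses of Propositions 3 and 4, every rate can be reached. For almost every perturbation considered there, the least order grows like $(\log1/\rho)^n$ for linear observers and, when some orbit is attracting, like $(\log1/\rho)^{n-p}$ with smooth output injection. The leading constant is determined in the first case only. Transients, sensitivity to noise and infinite limit sets are not covered by these order estimates.
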